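\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\bB}{\mathbf B}

\title{\Large\bf Bistability in the NNLIF model: A critical delay for short
refractory periods, and strongly connected excitatory-inhibitory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
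We study when the Network of Noisy Leaky Integrate and Fire (NNLIF) model, with
constant diffusion, transmission delays and refractory states, has two stable
steady states. Consider one excitatory population without external input, with
reset and threshold potentials $0\le V_R<V_F$, diffusion $a>0$, refractory period
$\tau$ and delay $D=\delta\tau$. We find the critical ratio
\[
\delta_c=\frac12-\frac{2\,\bigl(a-(V_F-V_R)^2/12\bigr)_+}{V_F^2-V_R^2}.
\]
For all small $\tau$, the network is bistable for an interval of connectivities if
$\delta>\delta_c$, and for no connectivity if $\delta<\delta_c$. This follows from
an explicit stability criterion for the highest steady state. For exponentially
distributed refractory times we also determine, up to logarithmic factors as
$\tau\to0$, the range of connectivities and the largest delay that allow
bistability. Finally we consider two populations with arbitrary refractory
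periods, connectivities and inputs of large order $K$, and delays small compared
with $K^{-2}$. We decide the stability of the balanced steady state, except in
borderline cases, and obtain bistable networks. Stability and instability are
proved for the nonlinear equations.
\end{abstract}

{\footnotesize
\noindent\emph{2020 Mathematics Subject Classification.} 35B35, 35K60, 35Q84,
35Q92, 92B20.

\noindent\emph{Key words and phrases.} Neural networks; integrate and fire models;
bistability; refractory states; transmission delay; balanced networks.}

\section{Introduction}

A neural network can store information if a state of low activity and a state of
persistent activity are both stable under the same input. This is the classical
picture of working memory \cite{AB}. In mean-field models of integrate and fire
neurons the steady states are found by intersecting a transfer function with a
line, but this does not decide their stability. Persistent states are easily
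destabilized when synapses are fast, and slow excitation \cite{Wang} or suitable
inhibition \cite{HM} have been proposed as remedies.

We study this question for the Network of Noisy Leaky Integrate and Fire (NNLIF)
model \cite{BH,Brunel}; see \cite{CR} for a survey. Its steady states and blow-up
were analyzed in \cite{CCP}, with refractory states in \cite{CP}, and with two
populations in \cite{CS17}. C\'aceres and Schneider \cite{CS} treated the complete
model, with delays and refractory states. They proved convergence to equilibrium
for small connectivities and no delay, and exhibited networks with three steady
states. In their simulations only the lowest state was stable, so they found no
bistability. They left open the stability of steady states for connectivities that
are not small.

Progress on this problem has mostly concerned one population without refractory
states. The entropy method covers weak connectivity \cite{CPSS,CRSS}. C\'aceres,
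Ca\~nizo and Ramos-Lora \cite{CCR} reduced linear stability to the location of the
zeros of an analytic function. In their numerical study there is at most one
stable state. Without delay, global convergence was recently proved for all
inhibitory networks \cite{Bha,RFI}, and under a condition on the initial data for
a class of excitatory networks with a unique steady state \cite{RFI}. For a fixed
refractory time, Falorsi, Vinci and Mattia \cite{FVM} developed the linear spectral
theory and found that refractoriness can favor oscillations. A stability theory
for neurons that fire at a random rate, without a threshold, is given in
\cite{Cormier}. We know of no proof that one NNLIF population, or an
excitatory-inhibitory pair, can have two stable steady states.

In this work we prove that both can. For one excitatory population we assume that
the external input does not exceed the reset potential, and that the refractory
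period $\tau$ is short compared with the membrane time constant. Let
$L=V_F-V_R$, and let $\mu$ be the recurrent drive in the highest steady state. For
delays $D$ that are not too long, and up to a margin that vanishes as $\tau\to0$,
this state is stable exactly when
\begin{equation}\label{intro}
a+\mu^2\Bigl(D-\frac\tau2\Bigr)>\Lambda(\tau\mu^2),
\end{equation}
where $\Lambda$ is an explicit function with values between $L^2/12$ and
$L^2/\pi^2$ (Theorem \ref{main}). The refractory period creates the persistent
state, but in \eqref{intro} it acts as a negative diffusion. The delay, usually a
source of oscillations, acts as a positive one. In particular, when $a\le L^2/12$
the threshold for bistability is a delay of half the refractory period (Corollary
\ref{critical}). For exponential refractory times we also show that bistability
needs a connectivity $b=L+O(\tau^{1/3})$, although three steady states exist on an
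interval of length of order one. On almost all of that interval the two upper
states are unstable for every delay, as in the simulations of \cite{CS}.

With an inhibitory population the refractory periods need not be short. For strong
connectivities and short delays we obtain an explicit stability criterion for the
balanced state, and bistability for an open set of normalized connectivity
matrices (Theorem \ref{two}).

The rest of this introduction presents the model. Section \ref{s2} reduces
nonlinear stability to a characteristic equation. Sections \ref{s3} and \ref{s4}
treat one and two populations respectively.

\subsection{The model}

For $\alpha=E,I$, let $\rho_\alpha(v,t)$ be the density of neurons with voltage
$v\le V_F$, $N_\alpha$ the firing rate and $R_\alpha$ the refractory fraction. With
$V_R<V_F$ and constants $a_\alpha>0$, they satisfy
\begin{equation}\label{model}
\left\{\begin{aligned}
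&\partial_t\rho_\alpha+\partial_v[(-v+\mu_\alpha(t))\rho_\alpha]
-a_\alpha\partial_v^2\rho_\alpha=M_\alpha(t)\,\delta_{V_R},
\qquad R_\alpha'=N_\alpha-M_\alpha,\\
&N_\alpha=-a_\alpha\partial_v\rho_\alpha(V_F,t),\qquad \rho_\alpha(V_F,t)=0,\qquad
\int_{-\infty}^{V_F}\rho_\alpha\,dv+R_\alpha=1,\\
&\mu_\alpha(t)=\nu_\alpha+b_E^\alpha N_E(t-D_E^\alpha)-b_I^\alpha N_I(t-D_I^\alpha).
\end{aligned}\right.
\end{equation}
We call $\mu_\alpha$ the \emph{drive}. As in \cite{CS}, we consider the
\emph{exponential law} $M_\alpha=R_\alpha/\tau_\alpha$ and the \emph{fixed law}
$M_\alpha(t)=N_\alpha(t-\tau_\alpha)$. Both can be written
\[
M_\alpha=k_\alpha*N_\alpha,\qquad R_\alpha=\bar k_\alpha*N_\alpha,\qquad
\bar k_\alpha(t)=k_\alpha((t,\infty))\quad(t\ge0),
\]
where $k_\alpha$ is the exponential distribution with mean $\tau_\alpha$ or the
Dirac mass at $\tau_\alpha$. The initial data are the densities at $t=0$ and bounded
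histories $N_\alpha(t)$, $t<0$. They are nonnegative and satisfy the mass condition.

For one excitatory population we drop the index and assume
\begin{equation}\label{one}
\mu(t)=bN(t-D),\qquad b>0,\qquad D\ge0,\qquad 0\le V_R<V_F .
\end{equation}
Any constant external input $\nu\le V_R$ reduces to this case by a translation of
$v$.

Fix a steady state $(\rho_\alpha^\infty,N_\alpha^\infty)$ with drives $\mu_\alpha$.
For each population let $\|\cdot\|$ be the norm of
$L^2((-\infty,V_F),e^{(v-\mu_\alpha)^2/2a_\alpha}dv)$, and let $\cV$ be the space of
functions with $u(V_F)=0$ and $\|u\|_\cV=\|u\|+\|u'\|<\infty$. We consider solutions
with $\rho_\alpha\in L^\infty_{loc}(\cV)$ and $N_\alpha\in L^\infty_{loc}$, in the
sense of the Duhamel formula \eqref{duhamel}. They are weak solutions in the sense
of \cite{CS}. With $u_\alpha=\rho_\alpha-\rho_\alpha^\infty$ and
$n_\alpha=N_\alpha-N_\alpha^\infty$, put
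\[
\dist(t)=\sum_\alpha\Bigl(\|u_\alpha(t)\|_\cV+\sup_{v<V_F}\frac{|u_\alpha(v,t)|}{V_F-v}
+\|n_\alpha\|_{L^\infty(-\infty,t)}\Bigr).
\]

\begin{definition}
The steady state is \emph{stable} if there are $C,\sigma>0$ such that, whenever
$\dist(0)$ is small enough, there is a unique global solution and
\[
\|u_\alpha(t)\|_\cV+|n_\alpha(t)|+|R_\alpha(t)-R_\alpha^\infty|
\le Ce^{-\sigma t}\dist(0),\qquad t>0 .
\]
It is \emph{unstable} if there is a nonstationary solution on $t\le0$ with
$\dist(t)\to0$ as $t\to-\infty$; such a state is not stable. The network is
\emph{bistable} if it has at least two stable steady states.
\end{definition}

\section{Steady states and long time behavior}\label{s2}

Dividing the voltage and the drive of each population by $\sqrt{a_\alpha}$, we may
take $a_\alpha=1$. We do so in the proofs of Sections \ref{s2} and \ref{s3}, and we
omit $\alpha$ when possible. A hat denotes the Laplace transform. \emph{An integral
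without limits is taken over $v\in[V_R,V_F]$.}

\subsection{The response of one population}

For a constant drive $\mu$ and $\Re\lambda>0$ let
\[
\psi_\lambda(v)=\frac1{\Gamma(\lambda)}\int_0^\infty s^{\lambda-1}e^{-s^2/2-s(\mu-v)}\,ds .
\]
This is a parabolic cylinder function multiplied by $e^{(\mu-v)^2/4}$. It extends
to an entire function of $\lambda$, satisfies
$\psi_\lambda(v)\sim(\mu-v)^{-\lambda}$ as $v\to-\infty$, and obeys
\begin{equation}\label{rec}
\psi_0=1,\qquad \psi_\lambda'=\lambda\psi_{\lambda+1},\qquad
\psi_\lambda=(\mu-v)\psi_{\lambda+1}+(\lambda+1)\psi_{\lambda+2};
\end{equation}
see \cite[Ch.~12]{DLMF}. Hence
$\psi_\lambda''+(\mu-v)\psi_\lambda'=\lambda\psi_\lambda$. Let $t_v$ be the time that
the diffusion with this generator takes to go from $v$ to $V_F$. For
$\Re\lambda\ge0$ the function $\psi_\lambda$ is bounded on $v\le V_F$, and optional
stopping gives $\psi_\lambda(v)=\psi_\lambda(V_F)\,\mathbb E e^{-\lambda t_v}$. So
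$\psi_\lambda(V_F)\ne0$ and
\begin{equation}\label{hit}
\Bigl|\frac{\psi_\lambda(v)}{\psi_\lambda(V_F)}\Bigr|\le
\frac{\psi_{\Re\lambda}(v)}{\psi_{\Re\lambda}(V_F)}\le1\qquad(\Re\lambda\ge0).
\end{equation}
We write
\[
\zeta(\lambda)=\frac{\psi_\lambda(V_R)}{\psi_\lambda(V_F)},\qquad
q=\frac{\psi_\lambda'}{\psi_\lambda},\qquad
\beta(\lambda)=1-\hat k(\lambda),\qquad \kappa(\lambda)=\frac{\beta(\lambda)}\lambda .
\]
Since $t_{V_R}$ has a density, $|\zeta|<1$ for $\Re\lambda\ge0$, $\lambda\neq0$.

The stationary firing rate for the drive $\mu$ is \cite{CP,CS}
\begin{equation}\label{siegert}
N=\phi(\mu)=\frac1{\tau+T(\mu)},\qquad T(\mu)=\int\psi_1,\qquad T'(\mu)=-\int\psi_2 .
\end{equation}
The linear response of the rate to the drive is given by a classical formula
\cite{BH,Brunel,LS}, which we rederive in the proof of Theorem \ref{lin}:
\begin{equation}\label{chi}
\chi(\lambda)=\frac{N\int\psi_{\lambda+2}}{\kappa(\lambda)\psi_\lambda(V_R)+\int\psi_{\lambda+1}}
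=\frac{N\,q(V_F)}{1+\lambda}\;\frac{1-\zeta(\lambda+1)}{1-\hat k(\lambda)\zeta(\lambda)} .
\end{equation}
It has no zeros or poles in $\Re\lambda\ge0$, and $\chi(0)=\phi'(\mu)$. We need
asymptotics that are uniform in $\lambda$.

\begin{lemma}\label{riccati}
Let $\Sigma=\sqrt{(\mu-v)^2+4\lambda}$ and $r_0=2/(\mu-v+\Sigma)$. In each of the
following cases, $\psi_\lambda$ has no zero on $v\le V_F$ and
$\psi_{\lambda+1}/\psi_\lambda=r_0(1+e)$ there.
\begin{enumerate}
\item[(a)] $\mu\in\mathbb R$, $\Re\lambda\ge0$, $|\lambda|\ge9$; then $|e|\le1/(2|\lambda|)$.
\item[(b)] $\mu$ is large and $\Re\lambda\ge-\mu^2/10$; then $|e|\le6/\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\Re\Sigma^2\ge(\mu-v)^2/2$. Thus $\Re\Sigma\ge0.7|\Sigma|$ and
$|\lambda r_0|=|\Sigma-\mu+v|/2\le2|\Sigma|$. Moreover $|\Sigma|^2\ge s_*\ge36$, with
$s_*=4|\lambda|$ in (a) and $s_*=\mu^2/3$ in (b). By \eqref{rec},
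$r=\psi_{\lambda+1}/\psi_\lambda$ solves $r'=1-(\mu-v)r-\lambda r^2$. The right side
vanishes at $r_0$, and $r_0'=r_0/\Sigma$. Therefore
\[
e'=-\Sigma e-\lambda r_0e^2-(1+e)/\Sigma,\qquad e(-\infty)=0 .
\]
Where $|e|=2/s_*\le1/18$, this gives $|\Sigma|\,|e|'\le-2(0.7-2|e|)+1+|e|<0$. So
$|e|$ never reaches $2/s_*$. In particular $r$ stays finite, and
$\psi_\lambda'=\lambda r\psi_\lambda$ shows that $\psi_\lambda$ does not vanish.
\end{proof}

By (a), $q\sim\sqrt\lambda$ on $[V_R,V_F]$ and $\zeta=e^{-\int q}\to0$ as
$|\lambda|\to\infty$. Restoring $a$, which multiplies $\chi$ by $a^{-1/2}$, we get
\begin{equation}\label{hf}
\chi(\lambda)=\frac{N}{\sqrt{a\lambda}}\,(1+o(1))\qquad(|\lambda|\to\infty,\ \Re\lambda\ge0),
\end{equation}
uniformly in $\tau$ and for $\mu$ in compact sets.

\subsection{Long time behavior near a steady state}

Let $\chi=\diag(\chi_E,\chi_I)$ and
\[
\bB(\lambda)=\begin{pmatrix}b_E^Ee^{-\lambda D_E^E}&-b_I^Ee^{-\lambda D_I^E}\\
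b_E^Ie^{-\lambda D_E^I}&-b_I^Ie^{-\lambda D_I^I}\end{pmatrix}.
\]
For one population, $\bB(\lambda)=be^{-\lambda D}$. A \emph{root} will mean a solution
of the characteristic equation
\begin{equation}\label{char}
\det\bigl(I-\chi(\lambda)\bB(\lambda)\bigr)=0 .
\end{equation}
The next proof uses a Volterra equation for the firing rate, as do
\cite{CCR,Cormier}.

\begin{theorem}\label{lin}
Consider a steady state for one or two populations, with either refractory law and
any delays. If there is no root with $\Re\lambda\ge0$, it is stable. If there is a
root with $\Re\lambda>0$, it is unstable.
\end{theorem}

\begin{proof}
\emph{Step 1: semigroup estimates.} Let $\mathcal Lu=u''+((v-\mu)u)'$ with
$u(V_F)=0$, and let $\ell u=-u'(V_F)$. We have
\[
-\langle\mathcal Lu,u\rangle=\|u'+(v-\mu)u\|^2=\|u'\|^2-\|u\|^2 .
\]
So $\mathcal L$ is self-adjoint with form domain $\cV$. It is conjugate to a harmonic
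oscillator on a half-line, and its spectrum is discrete and negative. Let
$S(t)=e^{t\mathcal L}$. The spectral theorem and the interpolation inequalities
$|u(V_R)|^2\le C\|u\|\|u\|_\cV$ and $|\ell u|^2\le C\|u\|_\cV\|\mathcal Lu\|$ give, for
some $\sigma_0>0$,
\begin{equation}\label{semi}
\|S(t)f\|_\cV+|\ell S(t)f|\le Ct^{-3/4}e^{-\sigma_0t}\|f\|,\qquad
\|S(t)\delta_{V_R}\|_\cV+|\ell S(t)\delta_{V_R}|\le Ct^{-3/4}e^{-\sigma_0t}.
\end{equation}
For the last term at small times we used local parabolic regularity near $V_F$,
where the datum vanishes. The same bounds hold with $\ell$ replaced by $\partial_v$ at
any point of $[(V_R+V_F)/2,V_F]$. Also
\[
\|S(t)u(0)\|_\cV+|\ell S(t)u(0)|\le Ce^{-\sigma_0t}\dist(0).
\]
For the flux at $t\le1$ this follows by comparison on $[V_F-1,V_F]$ with multiples of
the supersolution $e^t(1-e^{c(v-V_F)})$, $c=|\mu-V_F|+1$.

\emph{Step 2: the Volterra equation.} Let $\tilde\mu$ be the perturbation of the
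drive, a linear combination of delayed values of $n$. Duhamel's formula is
\begin{equation}\label{duhamel}
u(t)=S(t)u(0)+U[n](t)+Q[n,u](t),
\end{equation}
where
\[
U[n]=\int_0^tS(t-s)\bigl[(k*n)(s)\delta_{V_R}-\tilde\mu(s)\partial_v\rho^\infty\bigr]ds,
\qquad Q[n,u]=-\int_0^t\tilde\mu(s)S(t-s)\partial_vu(s)\,ds .
\]
It is coupled with $n=\ell u$. Uniqueness follows from \eqref{semi} and Gronwall's
lemma for integrable kernels.

By \eqref{duhamel}, the excess mass $Z=\bar k*n+\int_{-\infty}^{V_F}u\,dv$ satisfies
$Z'=n-\ell u$. We replace $n=\ell u$ by $n=\ell u-Z$. This is equivalent, because it
gives $Z'=-Z$, and $Z(0)=0$. With $\tilde\ell u=\ell u-\int_{-\infty}^{V_F}u\,dv$, we
obtain on $t>0$
\begin{equation}\label{volterra}
n=\mathcal K*n+f_0+\tilde\ell Q[n,u].
\end{equation}
Here $\mathcal K$ is the matrix kernel of $n\mapsto\tilde\ell U[n]-\bar k*n$, and $f_0$
collects the terms that are linear in the initial data. For small $\sigma>0$ we have
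$e^{2\sigma t}\mathcal K\in L^1$ and $|f_0|\le Ce^{-2\sigma t}\dist(0)$.

By Green's formula, the Laplace transform of $\ell S(t)f$ is
$\psi_\lambda(V_F)^{-1}\int_{-\infty}^{V_F}f\psi_\lambda\,dv$. For $f=\delta_{V_R}$ this
is $\zeta$. Testing the stationary equation with $\psi_{\lambda+1}$ gives
$\int_{-\infty}^{V_F}\rho^\infty\psi_{\lambda+1}\,dv=N\int\psi_{\lambda+2}$. Hence for
$f=-\partial_v\rho^\infty$ the transform is $(1-\hat k\zeta)\chi$. The mass of $S(t)f$
has derivative $-\ell S(t)f$, and we conclude that
\[
I-\hat{\mathcal K}(\lambda)=
\diag\Bigl(\frac{(1+\lambda)(1-\hat k_\alpha\zeta_\alpha)}{\lambda}\Bigr)
\bigl(I-\chi(\lambda)\bB(\lambda)\bigr).
\]
The diagonal factor is invertible in $\Re\lambda\ge0$; at $0$ its entries are
$1/N_\alpha^\infty$.

Let $\mathcal R$ be the resolvent kernel of $\mathcal K$. The Paley--Wiener theorem
\cite[Ch.~2, Thm.~4.1]{GLS} states that $e^{-ct}\mathcal R\in L^1$ if
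$e^{-ct}\mathcal K\in L^1$ and $\det(I-\hat{\mathcal K})\ne0$ on $\Re\lambda\ge c$.

\emph{Step 3: stability.} Suppose that no root has $\Re\lambda\ge0$. Since
$\hat{\mathcal K}\to0$ at infinity, $e^{\sigma t}\mathcal R\in L^1$ for small
$\sigma>0$. Given $(n,u)$, define a new $n$ as
$(I+\mathcal R*)(f_0+\tilde\ell Q[n,u])$. Then define a new $u$ by \eqref{duhamel},
with the new $n$ in $U$. By \eqref{semi}, in the norm
$\sup_{t>0}e^{\sigma t}(|n|+\|u\|_\cV)$ this map is a term of size $O(\dist(0))$ plus a
bounded bilinear function of $(\tilde\mu,u)$. For small data it is a contraction on a
ball of radius $C\dist(0)$. This gives the decay of $n$ and $u$, and hence of
$R-R^\infty=\bar k*n$.

\emph{Step 4: instability.} Let $\lambda_0$ be a root with the largest real part
$\sigma>0$. Then $e^{-2\sigma t}\mathcal R\in L^1$. Choose
$n_0=\Re(\mathbf ve^{\lambda_0t})\not\equiv0$ with
$\hat{\mathcal K}(\lambda_0)\mathbf v=\mathbf v$. On $t\le0$, with all time integrals
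starting at $-\infty$, we solve
\[
n=\epsilon n_0+(I+\mathcal R*)\tilde\ell Q[n,u],\qquad u=U[n]+Q[n,u].
\]
If $n,u=O(e^{\sigma t})$, then $Q=O(e^{2\sigma t})$. For small $\epsilon$, the same
contraction argument in the norm $\sup_{t\le0}e^{-\sigma t}(|n|+\|u\|_\cV)$ gives a
solution with $n=\epsilon n_0+O(\epsilon^2e^{2\sigma t})$. Its excess mass is bounded
on $t\le0$ and solves $Z'=-Z$, so it vanishes. By Step 1, $\dist(t)=O(e^{\sigma t})$.

In both steps $M\ge0$, because $n$ is small. So the mass of the negative part of
$\rho$ does not increase, and $\rho\ge0$.
\end{proof}

\subsection{The steady states of one excitatory population}

Assume \eqref{one} and put
\[
L=V_F-V_R,\qquad x_0=\frac{V_F^2-V_R^2}{2},\qquad J(p)=\int v\,e^{p(v-V_F)} .
\]
Note that $J(0)=x_0\ge L^2/2$, and that $|J(p)|<x_0$ for $\Re p\ge0$, $p\ne0$. By
\eqref{siegert}, the steady states correspond to the solutions $\mu=bN>0$ of
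\[
b=\cB_\tau(\mu):=\tau\mu+\mu T(\mu).
\]
The roots in $\Re\lambda\ge0$ are the zeros there of the entire function
\begin{equation}\label{Delta}
\Delta(\lambda)=e^{\lambda D}\Bigl(\kappa(\lambda)\psi_\lambda(V_R)+\int\psi_{\lambda+1}\Bigr)
-\mu\int\psi_{\lambda+2},\qquad \Delta(0)=\cB_\tau'(\mu).
\end{equation}
For $\tau=D=0$, \eqref{rec} turns it into
\begin{equation}\label{Delta0}
\Delta_0(\lambda)=\int(\psi_{\lambda+1}-\mu\psi_{\lambda+2})
=\psi_{\lambda+2}(V_F)-\psi_{\lambda+2}(V_R)-\int v\,\psi_{\lambda+2}.
\end{equation}
We use the positivity of the measure $\delta_{V_R}+v\mathbf 1_{(V_R,V_F)}dv$ in this
formula. The same measure underlies the comparison principle of \cite{RFI}.

\begin{proposition}\label{steady}
Assume \eqref{one}. For small $\tau>0$ there are $b_-<b_+$ such that the network has
three steady states if $b_-<b<b_+$, two if $b=b_\pm$, and one otherwise. As
$\tau\to0$,
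\[
b_-=L+2\sqrt{x_0\tau}+O(\tau),\qquad b_+\to b_e\in(L,\infty).
\]
Uniformly for $b\in[b_-,b_+]$, the drive of the highest state satisfies
\begin{equation}\label{upper}
\tau\mu^2\ge x_0-o(1),\qquad \tau\mu=O(1),\qquad b=L+\tau\mu+x_0/\mu+O(\mu^{-2}),
\end{equation}
and $\cB_\tau'(\mu)>0$ if $b>b_-$. The intermediate state is unstable for every $D$.
The lowest state is stable if $(b,\tau,D)$ is close enough to $(L,0,0)$.
\end{proposition}

\begin{proof}
We have $T(\mu)=\int_0^\infty e^{-\mu s}w(s)\,ds$ with $w(s)=e^{-s^2/2}\int e^{sv}$.
Hence
\[
\cB_0(\mu)=L+\int_0^\infty e^{-\mu s}w'(s)\,ds,\qquad
w'(s)=e^{-s^2/2+sV_F}\bigl(J(s)+e^{-sL}-1\bigr).
\]
The last factor decreases from $x_0$ to $-1$, so $w'$ changes sign at a single point
$s_0$. Differentiating under the integral shows that $e^{\mu s_0}\cB_0''(\mu)$ is
strictly increasing. Moreover $\cB_0(0)=0$, $\cB_0'(0)>0$, and as $\mu\to\infty$
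\[
\cB_0=L+x_0\mu^{-1}+O(\mu^{-2}),\qquad \cB_0'=-x_0\mu^{-2}+O(\mu^{-3}).
\]
So $\cB_0'$ decreases to a negative minimum and then increases to $0$. For small
$\tau$, $\cB_\tau'=\tau+\cB_0'$ has exactly two zeros $\mu_1<\mu_2$, with $\mu_1$
bounded and $\tau\mu_2^2=x_0+O(\sqrt\tau)$. The statements on the number and location
of the states follow, with $b_+=\cB_\tau(\mu_1)$, $b_-=\cB_\tau(\mu_2)$ and
$b_e=\max\cB_0$.

At the intermediate state, $1-be^{-\lambda D}\chi(\lambda)$ equals $N\cB_\tau'(\mu)<0$
at $\lambda=0$ and tends to $1$ as $\lambda\to+\infty$. So there is a positive root.

As $(b,\tau,D)\to(L,0,0)$, the lowest drive tends to the unique $\mu$ with
$\cB_0(\mu)=L$, and $\cB_0'(\mu)>0$ there. For this $\mu$ and $\Re\lambda\ge0$,
\eqref{hit} and \eqref{Delta0} give
\[
\Bigl|\frac{\Delta_0(\lambda)}{\psi_{\lambda+2}(V_F)}\Bigr|\ge
1-\frac{\psi_2(V_R)+\int v\psi_2}{\psi_2(V_F)}=\frac{\cB_0'(\mu)}{\psi_2(V_F)}>0 .
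\]
By \eqref{hf} the roots in $\Re\lambda\ge0$ stay bounded, and $\Delta\to\Delta_0$
locally uniformly. Hence there are none near the limit.
\end{proof}

\section{Bistability for one excitatory population}\label{s3}

For $x\ge x_0$ define
\begin{equation}\label{Lambda}
\Lambda(x)=\frac{L^2}{4}\,\frac{1-\theta\cot\theta}{\theta^2},\qquad\text{where}\quad
\theta\cot\theta=\frac{x_0}{x},\quad0\le\theta<\frac\pi2 .
\end{equation}
Since $\Lambda=\frac{L^2}2\sum_{n\ge1}(n^2\pi^2-\theta^2)^{-1}$, this function increases
from $L^2/12$ at $x_0$ to $L^2/\pi^2$ at infinity. We set $\Lambda(x)=L^2/12$ for
$x<x_0$.

\begin{theorem}\label{main}
Assume \eqref{one}, and fix $a>0$, $V_R$, $V_F$ and either refractory law. For
$b\in[b_-,b_+]$ let $\mu=bN$ be the drive of the highest steady state, and put
\[
x=\tau\mu^2,\qquad \mathcal C=\frac D\tau-\frac12+\frac{a-\Lambda(x)}{x}.
\]
For every $\varepsilon>0$ there are $\tau_0,c>0$ such that the following holds for all
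$0<\tau<\tau_0$, $D\ge0$ and $b\in[b_-,b_+]$.
\begin{enumerate}
\item[(i)] If $b>b_-$, $\mathcal C\ge\varepsilon$ and $D^2\mu^3\log\mu\le c$, then the
highest and the lowest steady states are both stable.
\item[(ii)] If $\mathcal C\le-\varepsilon$, the highest steady state is unstable.
\item[(iii)] For the exponential law, if $D^2\mu^3\ge1/c$, the highest steady state is
unstable.
\end{enumerate}
In cases (ii) and (iii) the network is not bistable.
\end{theorem}

We first draw the consequences.

\begin{corollary}\label{critical}
Assume \eqref{one}, and fix $a>0$, $V_R$, $V_F$ and either refractory law. Let
\[
\delta_c=\frac12-\frac{(a-L^2/12)_+}{x_0}.
\]
\begin{enumerate}
\item[(a)] Fix $\delta\ge0$ and $b_1>2\sqrt{x_0}$, and let $x_*>x_0$ solve
$\sqrt{x_*}+x_0/\sqrt{x_*}=b_1$. Take $D=\delta\tau$ and $b=L+b_1\sqrt\tau$. For small
$\tau$ the network is bistable if $a+(\delta-\frac12)x_*>\Lambda(x_*)$, and it is not
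bistable if the opposite strict inequality holds.
\item[(b)] Fix $\delta\ge0$ and take $D=\delta\tau$. For small $\tau$ the network is
bistable for an interval of values of $b$ if $\delta>\delta_c$, and for no $b>0$ if
$\delta<\delta_c$.
\item[(c)] For the exponential law and small $\tau$, bistability implies
\[
b_-\le b\le L+C\tau^{1/3},\qquad D\le C\tau^{3/4}.
\]
Both exponents are optimal. For either law and small $\tau$, the network is bistable
if $D=\tau$ and $b_-<b\le L+c'(\tau/|\log\tau|)^{1/3}$. It is also bistable if $b$ is
as in (a) and $\tau\le D\le c'\tau^{3/4}|\log\tau|^{-1/2}$. The constants $C,c'>0$ do
not depend on $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{upper}, $x\to x_*$ and $D^2\mu^3\log\mu\to0$, locally uniformly in $b_1$.
Apply (i) or (ii).

(b) By the properties of $\Lambda$, $\delta_c=\frac12+\inf_{x>x_0}(\Lambda(x)-a)/x$. If
$\delta>\delta_c$, the condition in (a) holds on an interval of values of $b_1$. If
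$\delta<\delta_c$, then $\mathcal C\le\delta-\delta_c+o(1)$ uniformly on $[b_-,b_+]$, and
(ii) applies. For other $b$ there is only one steady state.

(c) Take $\varepsilon=1/4$. Bistability forces $D^2\mu^3<1/c$, and
$\mu^2\ge x_0/(2\tau)$ gives $D\le C\tau^{3/4}$. It also forces $D/\tau+a/x>1/4$, so
$D\ge\tau/8$ or $x\le8a$. In both cases $\mu\le C\tau^{-2/3}$, and \eqref{upper} bounds
$b$. Conversely, $D\ge\tau$ gives $\mathcal C\ge\frac12-\frac2{\pi^2}-o(1)\ge\frac14$.
Since $\tau\mu\le b-L$, the stated ranges satisfy $D^2\mu^3\log\mu\le c$.
\end{proof}

\begin{remark}
For the values $V_R=1$, $V_F=2$, $a=1$ used in \cite{CS}, we get $\delta_c=-1/9$. So
for small $\tau$ bistability occurs even without delay. However, the condition in (a)
then requires $x_*<11/6$, which confines $b_1$ to $(2.449,2.462)$. Such a window is
easy to miss in simulations. For $\delta\ge1/2$ the condition holds for every
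$b_1>\sqrt6$.
\end{remark}

The rest of this section proves Theorem \ref{main}. Arguing by contradiction, it is
enough to treat sequences of parameters with $\tau\to0$, and with
$D^2\mu^3\log\mu\to0$ in (i) and $D^2\mu^3\to\infty$ in (iii). All limits are taken
along such a sequence, and we pass to subsequences freely. Recall that $a=1$ and
$\mu\to\infty$. We put
\[
D'=D+\mu^{-2},\qquad \gamma=\mu^2D',\qquad\text{so that}\qquad
x\,\mathcal C=\gamma-\frac x2-\Lambda(x),\qquad \frac\gamma x=\frac{D'}\tau .
\]

\subsection{The characteristic equation for a large drive}

Let $\lambda=\mu p$, with $p$ in a bounded subset of $\mathbb C$. On $[V_R,V_F]$, Lemma
\ref{riccati}(b) gives $q=p+O(1/\mu)$ and
$\mu^2\psi_{\lambda+2}(v)/\psi_\lambda(V_F)=e^{p(v-V_F)}+O(1/\mu)$. In particular
$\zeta=e^{-pL}+O(1/\mu)$. By \eqref{Delta} and \eqref{Delta0},
\[
\mathcal F(p):=\frac{\mu^2\Delta(\lambda)}{\psi_\lambda(V_F)}
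=\Bigl(1+\mu^2\frac{e^{\lambda D}-1}\lambda\Bigr)(1-\zeta)
+\mu^2e^{\lambda D}\kappa(\lambda)\zeta-J(p)+O(1/\mu).
\]
If $\mu D\to0$ and $\mu\tau\to0$, this becomes
\begin{equation}\label{low}
\mathcal F(p)=\gamma(1+o(1))(1-\zeta)+x(1+o(1))\zeta-J(p).
\end{equation}

For higher frequencies let $g(v)=\mu q(v)/(1+\lambda)$. For $\lambda\neq0,-1$ in the
range of Lemma \ref{riccati}(b), the equation $\Delta=0$ reads
\begin{equation}\label{eqg}
1-e^{-\lambda D}g(V_F)=\zeta\,\bigl(\hat k-e^{-\lambda D}g(V_R)\bigr).
\end{equation}
Suppose that $\mu\le|\lambda|=o(\mu^2)$, and put $\xi=|\lambda|^2/\mu^3$. Lemma
\ref{riccati}(b) and $r_0'/r_0=1/\Sigma$ give
\[
\log g(v)=\frac v\mu-\frac1\lambda-\frac\lambda{\mu^2}+O(\xi/\mu),\qquad
\frac{g(V_R)}{g(V_F)}=1+O(1/\mu).
\]
With $X=\lambda D-\log g(V_F)$ and $Y=\int q$, we have $\zeta=e^{-Y}$, and \eqref{eqg}
becomes
\begin{gather}
(1-e^{-X})(e^Y-1)=-\beta(\lambda)+e^{-X}O(1/\mu),\label{prod}\\
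X=\lambda D'+O\Bigl(\frac{1+\xi}\mu\Bigr),\qquad Y=\frac{\lambda L}\mu+O(\xi).\label{XY}
\end{gather}
The error terms are holomorphic in $\lambda$, and their constants depend only on $V_R$
and $V_F$.

Two limit equations will appear. The first one produces $\Lambda$.

\begin{lemma}\label{limit1}
Let $x\ge x_0$, $\gamma>0$ and $F(p)=\gamma(1-e^{-pL})+xe^{-pL}-J(p)$. If
$\gamma-x/2>\Lambda(x)$, then $F$ has no zero in $\Re p\ge0$, except that
$F(0)=0<F'(0)$ when $x=x_0$. If $\gamma-x/2<\Lambda(x)$, then $F$ has a zero with
$\Re p>0$.
\end{lemma}

\begin{proof}
Put $z=pL/2$, $\eta=x_0/x\in(0,1]$ and $\bar\gamma=\gamma-x/2$. Computing $J$ gives
\[
\frac{F}{1-e^{-2z}}=\bar\gamma+\frac x2\coth z-\frac{x_0}{2z}
-\frac{L^2}4\,\frac{z\coth z-1}{z^2}.
\]
Equivalently,
\begin{equation}\label{factor}
F=2e^{-z}\Bigl(\cosh z-\eta\frac{\sinh z}z\Bigr)\Psi(z),\qquad
\Psi(z)=\frac x2+\frac1z\Bigl[\frac{\bar\gamma z^2+\frac{L^2}4(1-\eta)}{z\coth z-\eta}
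-\frac{L^2}4\Bigr].
\end{equation}
The function $z\coth z=1+\sum_{n\ge1}2z^2/(z^2+n^2\pi^2)$ has imaginary part of the
sign of $\Im z^2$, and it increases with $z^2$ between its poles. So
$z\coth z=\eta$ only at points $\pm i\theta_j$, with $0\le\theta_0<\theta_1<\cdots$, where
$\theta_0$ is the $\theta$ of \eqref{Lambda}. Also $(z\coth z-\eta)^{-1}=O(1/n)$ on the
squares $\max(|\Re z|,|\Im z|)=n\pi$. The residue theorem gives
\[
\frac1{z\coth z-\eta}=\sum_{j\ge0}\frac{c_j}{z^2+\theta_j^2},\qquad c_j>0 .
\]
If $\eta<1$, put $\Lambda_j=L^2(1-\eta)/(4\theta_j^2)$. Setting $z=0$ shows that
$\sum c_j\Lambda_j=L^2/4$. If $\eta=1$, then $\theta_0=0$ and $c_0=3$; put
$\Lambda_0=L^2/12$ and $\Lambda_j=0$ for $j\ge1$. In both cases
$\Lambda_j\le\Lambda_0=\Lambda(x)$, and
\[
\Psi(z)=\frac x2+\sum_{j\ge0}c_j(\bar\gamma-\Lambda_j)\frac z{z^2+\theta_j^2}.
\]

Let $\bar\gamma>\Lambda_0$. Then $\Re\Psi\ge x/2$ on $\Re z\ge0$ away from the poles,
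and every $\pm i\theta_j$ is a simple pole. These poles cancel the zeros of the
prefactor in \eqref{factor}, which are simple except for a double zero at $0$ when
$\eta=1$. In that case $F'(0)=L(\bar\gamma-\Lambda_0)>0$.

Let $\bar\gamma<\Lambda_0$, and suppose that $\Psi\ne0$ on $\Re z>0$. Consider the
rectangle $0\le\Re z\le n\pi$, $|\Im z|\le n\pi$, with $n$ large. On its left side
$\Re\Psi=x/2$ away from the poles. On the other sides
$\Psi=x/2+\bar\gamma\tanh z+o(1)$, so $\Re\Psi\ge\min(x/2,\gamma)-o(1)$. The minimum
principle for $\Re(1/\Psi)$ gives $\Re\Psi\ge0$ inside. But
$\Re\Psi(i\theta_0+s)\to-\infty$ as $s\downarrow0$, a contradiction.
\end{proof}

The proof of the second lemma is a boundary rigidity argument in the spirit of
\cite{BK}.

\begin{lemma}\label{limit2}
Let $d,t>0$ and $f(p)=1-e^{-pd}+e^{-p(L+d)}-\hat k_t(p)e^{-pL}$. Assume that either
$\hat k_t(p)=1/(1+tp)$, or $\hat k_t(p)=e^{-tp}$ and $t>2d$. Then $f$ has a zero with
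$\Re p>0$.
\end{lemma}

\begin{proof}
Suppose not. We use the following form of \cite[Thm.~7.8.1]{Boas}. Let $G$ be a real
entire function of exponential type, without zeros in $\Re p>0$, and with the same
exponential growth rate in the two real directions. Then $H(p)=G(-p)/G(p)$ satisfies
$|H|\le1$ in $\Re p>0$. We also use that a nonnegative harmonic function in $\Re p>0$
which is $o(1/p)$ as $p\to+\infty$ vanishes, by Harnack's inequality.

In the first case take $G=(1+tp)e^{p(L+d)/2}f$. As $p\to+\infty$,
$H=\frac{1-tp}{1+tp}+O(e^{-p\min(d,L)})$. The function $h=(1-H)/(1+H)$ has nonnegative
real part, and $h-tp$ is exponentially small. By the Herglotz representation, $h-tp$
also has nonnegative real part, so $h=tp$. Thus $(1+tp)G(-p)=(1-tp)G(p)$, which
forces $G(-1/t)=0$. But $G(-1/t)=-e^{(L-d)/2t}$.

In the second case take $G=e^{p(L+t)/2}f$. Then
\[
1+H=(1-e^{-pL})\bigl(e^{-p(t-d)}-e^{-pd}\bigr)/f .
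\]
This function has nonnegative real part and is exponentially small as $p\to+\infty$.
So it vanishes identically, which contradicts $t>2d$.
\end{proof}

\subsection{Stability: proof of (i)}

Here $\tau/D'\to\varsigma\in[0,2)$ and $D'^2\mu^3\log\mu\to0$. Hence $\mu D\to0$,
$\mu\tau\to0$ and $b\to L$. The lowest state is stable by Proposition \ref{steady}.
Suppose that the highest state has a root $\lambda$ with $\Re\lambda\ge0$. Then
$|\zeta|\le1$. There are three cases.

\emph{Case 1: $p=\lambda/\mu\to p_*\in\mathbb C$.} We first show that $p_*=0$. If
$\gamma$ is bounded, so is $x$. By \eqref{low}, $\mathcal F$ converges to a function $F$
as in the first part of Lemma \ref{limit1}. Hence $p_*=0$ and $F'(0)>0$.

If $\gamma\to\infty$, then $\mathcal F/\gamma\to1-(1-\varsigma)e^{-pL}$. This vanishes at
$p_*$ only if $\varsigma=0$ and $e^{-p_*L}=1$. Let $x\to x_*\in[x_0,\infty]$. Dividing
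\eqref{low} by $x$ gives
\[
\frac\gamma x(\zeta-1)\to1-\frac{J(p_*)}{x_*}.
\]
Since $\Re\zeta\le1$, we get $\Re J(p_*)\ge x_*\ge x_0$, and again $p_*=0$.

In both situations $\mathcal F/\gamma$ converges near $0$ to a holomorphic function with
derivative $c_*>0$ at $0$. Therefore $0=\mathcal F(0)+\gamma p\,(c_*+o(1))$. As
$\mathcal F(0)=\mu^2\cB_\tau'(\mu)>0$, this gives $\Re p<0$, a contradiction.

\emph{Case 2: $|\lambda|/\mu\to\infty$ and $\lambda D'\to0$.} Then
$|\lambda|=o(\mu^2)$, and \eqref{XY} gives $X=\lambda D'(1+o(1))$. Also
$\beta=\tau\lambda(1+o(1))$, and $\mu\tau|\lambda|=x|\lambda|/\mu\to\infty$. So
\eqref{prod} gives
\[
\zeta^{-1}=1-\frac\tau{D'}(1+o(1)).
\]
Since $\varsigma<2$, the right side eventually has modulus less than $1$. This
contradicts $|\zeta|\le1$.

\emph{Case 3: $|\lambda|D'$ is bounded away from $0$.} Then
$|\lambda|^2/(\mu^3\log\mu)\to\infty$. For $v\in[V_R,V_F]$ let $q_0=\lambda r_0$ and
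$P=\Re q_0\ge0$. We have $q_0^2+(\mu-v)q_0=\lambda$. Taking real parts and moduli,
\[
|q_0|^2\le2P^2+\mu P,\qquad |\lambda|\le|q_0|^2+\mu|q_0| .
\]
If $P=O(\log\mu)$, these give $|\lambda|^2=O(\mu^3\log\mu)$. Hence $P/\log\mu\to\infty$,
uniformly in $v$. By Lemma \ref{riccati}(b), $\Re q\ge P-6|q_0|/\mu^2\ge P/2$, so
$\mu\zeta\to0$. Since $r_0=1/(\mu-v+q_0)$, we also have
\[
|g(v)|\le\frac{\mu(1+6\mu^{-2})}{\mu-V_F+P}\le1-\frac1\mu .
\]
The left side of \eqref{eqg} has modulus at least $1/\mu$, and the right side at most
$2|\zeta|$. This is a contradiction.

Theorem \ref{lin} now gives (i). \qed

\subsection{Instability for short delays: proof of (ii)}

We look for a root with positive real part. If $x$ is bounded, then $\gamma\ge1$ is
bounded too. Such a root is then given by \eqref{low}, the second part of Lemma
\ref{limit1} and Hurwitz's theorem. So let $x\to\infty$. Then
$D'/\tau\to\delta_*\in[0,\frac12)$ and $\mu\tau\to t\in[0,\infty)$.

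If $\delta_*>0$ and $t=0$, then $\mathcal F/x\to\delta_*+(1-\delta_*)e^{-pL}$. This
vanishes where $e^{pL}=-(1-\delta_*)/\delta_*$, which gives $\Re p>0$.

If $\delta_*>0$ and $t>0$, put $\lambda=\mu p$ in \eqref{eqg}. The equation converges
locally uniformly in $\Re p>0$ to $f(p)=0$, with $d=\delta_*t<t/2$. Lemma \ref{limit2}
applies.

Finally let $\delta_*=0$. On the positive axis $\kappa$ is decreasing, and
$\tau/(1+\tau\lambda)\le\kappa(\lambda)\le\tau$. So there is a unique $p_0>0$ with
$e^{p_0L}=\kappa(\mu p_0)/D'$, and
\[
p_0\to\infty,\qquad p_0L\le\log(\tau/D')\le\log x=O(\log\mu).
\]
Put $\lambda=\mu(p_0+s)$ with $s$ bounded. Then $\xi\to0$, and $\lambda D'\to0$ because
$\mu\tau$ is bounded. Hence $X=\lambda D'(1+o(1))$ and $e^Y=e^{(p_0+s)L}(1+o(1))$. For
both laws, the explicit form of $\kappa$ gives $\kappa(\lambda)/\kappa(\mu p_0)\to1$.
Divided by $\lambda D'e^{p_0L}$, equation \eqref{prod} therefore converges to
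$e^{sL}=-1$. There is a root $\lambda=\mu(p_0+i\pi/L+o(1))$, and its real part is
positive. \qed

\subsection{Instability for long delays: proof of (iii)}

Now $\beta(\lambda)=\tau\lambda/(1+\tau\lambda)$ and $D^2\mu^3\to\infty$. In particular
$\mu^2D\to\infty$ and $D'\sim D$. We look for roots near points
\begin{equation}\label{l0}
\lambda_0\in\frac{2\pi i}{D'}\mathbb N,\qquad C_1\mu\le|\lambda_0|=o(\mu^{3/2}),
\end{equation}
where $C_1$ is a large constant. Near such points $\xi\to0$. With
$\beta_0=\beta(\lambda_0)$ we have
\[
0<\arg\beta_0<\frac\pi2,\qquad \frac12\min(1,\tau|\lambda_0|)\le|\beta_0|\le1,
\]
and $\beta(\lambda)\sim\beta_0$ if $\lambda\sim\lambda_0$. Since $x\ge x_0/2$, we can make
$\mu|\beta_0|$ as large as we wish by the choice of $C_1$. Let $W=\zeta/(1-\zeta)$.

\smallskip
\emph{Claim. Assume \eqref{l0}, $\beta_0=o(\mu D)$ and $W(\lambda_0)\to W_*$, where
$|W_*|\le2$, $|\beta_0W_*|\le3/4$ and $|1+\beta_0W_*|\le1-|\beta_0|/10$. Then there is a
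root with $\Re\lambda>0$.}

Put $\lambda=\lambda_0+s/D'$ with $|s|\le10|\beta_0|$. Then $\lambda-\lambda_0=o(\mu)$, so
$\beta W=\beta_0W_*+o(\beta_0)$. Solving \eqref{prod} for $e^{-X}$ and using \eqref{XY},
we see that it suffices to solve
\[
s=-\log(1+\beta W)+O(1/\mu).
\]
For large $C_1$, the right side maps the disc $|s|\le10|\beta_0|$ continuously into
itself and has positive real part. A fixed point proves the claim.

\smallskip
\emph{Case 1: $\mu D\to\infty$.} Fix $\omega>C_1$ with $e^{-i\omega L}=i$, and take
$\lambda_0=i\mu\omega+O(1/D)$ in \eqref{l0}. Then $W_*=(-1+i)/2$, and the argument of
$\beta_0W_*$ lies between $3\pi/4$ and $5\pi/4$. Hence
$|1+\beta_0W_*|^2\le1-|\beta_0|+|\beta_0|^2/2\le1-|\beta_0|/2$, and the claim applies.

In the other cases $\mu D\to d<\infty$. Let
\[
\frac\tau{\mu D^2}\to l\in[0,\infty],\qquad \varpi=\frac{\mu D'}L,\qquad
e^{-2\pi i/\varpi}\to\zeta_1 .
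\]
For fixed $j$, the point $\lambda_0=2\pi ij/D'$ satisfies \eqref{l0} if $j$ is large or
$d=0$. Moreover $\zeta(\lambda_0)\to\zeta_1^j$. If $\lambda=\lambda_0+\mu s/L$ with $s$
bounded, then \eqref{XY} gives
\begin{equation}\label{XYs}
X=2\pi ij+\varpi\Bigl(s+O\Bigl(\frac1{\mu^2D}\Bigr)\Bigr),\qquad
Y=\frac{2\pi ij}\varpi+s+O\Bigl(\frac1{D^2\mu^3}\Bigr).
\end{equation}

\emph{Case 2: $l=0$ and $\zeta_1\ne\pm1$.} Here $\tau/D\to0$, so
$\beta_0\sim i\tau|\lambda_0|\to0$, and $\beta_0=o(\mu D)$. The powers of $\zeta_1$ form a
cyclic group of order at least $3$ or are dense in the circle. So there are
arbitrarily large $j$ with $\Im\zeta_1^j\ge1/2$. For such $j$, $|W_*|\le2$ and
$\Im W_*\ge1/8$. Hence $|1+\beta_0W_*|\le1-|\beta_0|/8+o(\beta_0)$, and the claim applies.

\emph{Case 3: $l=0$ and $\zeta_1=\pm1$.} Take $j$ large and even, and put
\[
\varrho=\frac{\tau|\lambda_0|}\varpi=\frac{2\pi jL\,x}{D'^2\mu^3}\to0 .
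\]
Both error terms in \eqref{XYs} are $O(\varrho)$. So $1-e^{-X}$ and $e^Y-1$ have simple
zeros $s_1,s_2\to0$, with
\[
s_1=O(\varrho),\qquad s_2=i\vartheta+O(\varrho),\qquad \vartheta\in\mathbb R,\quad\vartheta\to0 .
\]
On a fixed small disc around $0$, \eqref{prod} takes the form
\[
(s-s_1)(s-s_2)=-i\varrho\,h(s).
\]
Here $h$ is holomorphic and uniformly bounded, and $h(0)\to h_*$ with $|h_*-1|\le1/4$
when $C_1$ is large.

If $\vartheta/\sqrt\varrho\to\vartheta_*\in\mathbb R$, put $s=\sqrt\varrho\,z$. The limit
equation is $z(z-i\vartheta_*)=-ih_*$. The sum of its solutions is imaginary and their
product is not real, so one of them has positive real part. If
$|\vartheta|/\sqrt\varrho\to\infty$, we substitute $s=s_1+\varrho z/\vartheta$ and
$s=s_2+\varrho z/\vartheta$. Hurwitz's theorem gives the solutions
\[
s=s_1+\frac\varrho\vartheta(h_*+o(1)),\qquad s=s_2-\frac\varrho\vartheta(h_*+o(1)).
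\]
One of them has real part at least $\varrho/(2|\vartheta|)-O(\varrho)>0$.

\emph{Case 4: $l>0$ and $d>0$.} Then $\mu\tau\to t=ld^2$, which is positive and finite.
With $\lambda=\mu p$, equation \eqref{eqg} converges to $f(p)=0$, and Lemma \ref{limit2}
applies.

\emph{Case 5: $l>0$ and $d=0$.} Take $j=1$. If $l<\infty$, divide \eqref{prod} by
$\varpi$. By \eqref{XYs} it converges to
\[
s(e^{s+i\varphi}-1)=-2\pi iLl
\]
for some real $\varphi$. For large integers $m$ this equation has a solution
$s=-i\varphi-2\pi im+(Ll+o(1))/m$, whose real part is positive.

If $l=\infty$, then $|\beta_0|/\varpi\to\infty$ and $\mu|\beta_0|\to\infty$. We shift the
center and put $\lambda=i(2\pi-|\beta_0|/4)/D'+\mu s/L$. For bounded $s$ we have
$X=2\pi i-i|\beta_0|/4+o(\beta_0)$ and $0.9\le|\beta/\beta_0|\le1.1$. So
$\beta/(1-e^{-X})$ converges to a constant $c_*$, independent of $s$, with $|c_*|\ge3$.
Equation \eqref{prod} converges to $e^{s+i\varphi}=1-c_*$, whose solutions have
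$\Re s\ge\log2$.

In every case there is a root with positive real part, and Theorem \ref{lin} gives
(iii). The last sentence of Theorem \ref{main} follows from Proposition \ref{steady}.
\qed

\section{Bistability for strongly connected excitatory-inhibitory networks}\label{s4}

We return to \eqref{model}, in the scaling of balanced networks \cite{vVS}. Fix any
$V_R<V_F$, $a_\alpha>0$ and $\tau_\alpha>0$, and either refractory law. Fix also rates
$N^*=(N_E^*,N_I^*)$ with $0<N^*_\alpha<1/\tau_\alpha$, and an invertible matrix
\[
\bar\bB=\begin{pmatrix}\bar b_E^E&-\bar b_I^E\\ \bar b_E^I&-\bar b_I^I\end{pmatrix},
\qquad \bar b_E^\alpha,\ \bar b_I^\alpha>0 .
\]
We take
\begin{equation}\label{strong}
\bB(0)=K\bar\bB,\qquad \nu=-K\bar\bB N^*,\qquad\text{and put}\qquad
A=\diag\Bigl(\frac{N_\alpha^*}{\sqrt{a_\alpha}}\Bigr)\bar\bB .
\end{equation}
The characteristic equation for two populations has been explored in
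\cite{Brunel,LB}. Because of the square root in \eqref{hf}, for large $K$ it leads to a
sector condition of the kind known for fractional systems \cite{Mat}.

\begin{theorem}\label{two}
There is $c>0$ such that the following holds for \eqref{model} and \eqref{strong},
whenever $K\ge1/c$ and the four delays lie in $[0,cK^{-2}]$.
\begin{enumerate}
\item[(i)] There is a steady state with rates $N^*+O(1/K)$. It is stable if
\begin{equation}\label{sector}
\det A>0\qquad\text{and}\qquad \tr A<\sqrt{2\det A}.
\end{equation}
It is unstable if $\det A<0$, or if $\det A>0$ and $\tr A>\sqrt{2\det A}$.
\item[(ii)] If both components of $\bar\bB N^*$ are positive, there is also a stable
steady state with rates at most $e^{-cK^2}$. If \eqref{sector} holds as well, the
network is bistable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The stationary drives solve $\bar\bB(\phi(\mu)-N^*)=\mu/K$, where each $\phi_\alpha$
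is a diffeomorphism from $\mathbb R$ onto $(0,1/\tau_\alpha)$. The implicit function
theorem gives a solution $\mu=\phi^{-1}(N^*)+O(1/K)$.

Take a sequence with $K\to\infty$ and delays $o(K^{-2})$. Write $\lambda=K^2z^2$ with
$|\arg z|\le\pi/4$. Since $\chi_\alpha$ has no zeros, \eqref{hf} gives, uniformly in
this sector,
\[
\frac1{K\chi_\alpha(\lambda)}=\frac{\sqrt{a_\alpha}}{N_\alpha^*}\,z+o(1+|z|).
\]
The matrix $\bB(\lambda)/K$ is bounded, and it tends to $\bar\bB$ for bounded $z$. So
the roots have bounded $z$. After multiplication by a nonvanishing factor,
\eqref{char} converges locally uniformly to $\det(zI-A)=0$. Under \eqref{sector}, $A$
has no eigenvalue in the closed sector. In the other two cases it has one in the open
sector. We conclude by Hurwitz's theorem and Theorem \ref{lin}.

(ii) Both $\nu_\alpha$ are negative and of order $K$. By \eqref{siegert},
$\phi_\alpha\le e^{-cK^2}$ on the unit square centered at $\nu$. So
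$\mu\mapsto\nu+K\bar\bB\phi(\mu)$ maps this square into itself and has a fixed point.
We claim that, as $\mu\to-\infty$,
\[
\sup_{\Re\lambda\ge0}|\chi(\lambda)|\le C|\mu|\,\phi(\mu).
\]
Then $\chi\bB$ is uniformly small on $\Re\lambda\ge0$, and the state is stable.

To prove the claim take $a=1$, and let $y=v-\mu$ for $v\in[V_R,V_F]$. For
$|\lambda|\ge9$, Lemma \ref{riccati}(a) gives $q=\frac12(\Sigma+y)(1+e)$. Hence
$\Re q\ge y/2$ and $|q|\le C(|\mu|+|\lambda|^{1/2})$. So $\zeta$ is small, and the second
formula in \eqref{chi} gives the bound. For $|\lambda|\le10$, Laplace's method gives,
uniformly,
\[
\psi_{\lambda+1}(v)\sim\frac{\sqrt{2\pi}}{\Gamma(\lambda+1)}\,y^\lambda e^{y^2/2}.
\]
Thus for $|\lambda|\le9$ both integrals in the first formula of \eqref{chi} concentrate
at $V_F$. By \eqref{rec}, the term $\kappa\psi_\lambda(V_R)$ is exponentially smaller.
Therefore $\chi\sim\phi(\mu)|\mu|/(1+\lambda)$.
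\end{proof}

\begin{remark}
The conditions for bistability are open in $(\bar\bB,N^*)$. They hold, for instance, if
$a_E=a_I$, $N_E^*=N_I^*=n_*<\min_\alpha1/\tau_\alpha$ and
$(\bar b_E^E,\bar b_I^E,\bar b_E^I,\bar b_I^I)=(5,4,4,2)$. Indeed $\tr\bar\bB=3$,
$\det\bar\bB=6$ and $\bar\bB N^*=(n_*,2n_*)$. The persistent rate $n_*$ can be
arbitrarily low. In this example $\nu_\alpha-\nu_E=(b_E^\alpha-b_E^E)n_*$. After a
translation of the voltage it is therefore exactly a network of \cite{CS}, with
$\nu_{E,ext}=n_*$.
\end{remark}

\section{Conclusions and open problems}

The NNLIF model with refractory states can be bistable without slow synapses. For one
excitatory population satisfying \eqref{one}, with a short refractory period, the
stability of the persistent state is decided by an explicit balance between noise,
delay and refractoriness (Theorem \ref{main}). This gives the exact critical ratio
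between delay and refractory period (Corollary \ref{critical}). For two strongly
connected populations with short delays, bistability occurs for arbitrary refractory
periods (Theorem \ref{two}).

Several questions remain. There is a logarithmic gap between parts (i) and (iii) of
Theorem \ref{main}. We have not proved (iii) for the fixed law, where the delay can
resonate with the refractory time. The results are local and do not describe the two
basins of attraction. Finally, at the threshold in Corollary \ref{critical}(a) the limit
equation has the imaginary zeros $p=\pm2i\theta/L$, with $\theta$ as in \eqref{Lambda}.
This suggests a Hopf bifurcation to synchronous solutions of period close to
$\pi L/(\mu\theta)$, which we have not studied.

\begin{thebibliography}{99}\small

\bibitem{AB} D.~J. Amit and N. Brunel, \emph{Model of global spontaneous activity and
local structured activity during delay periods in the cerebral cortex}, Cereb. Cortex
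7 (1997), 237--252.

\bibitem{Bha} D. Bhattacharya, \emph{Global contraction and relaxation in inhibitory
noisy integrate-and-fire networks}, arXiv:2612.15302.

\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{Brunel} N. Brunel, \emph{Dynamics of sparsely connected networks of excitatory
and inhibitory spiking neurons}, J. Comput. Neurosci. 8 (2000), 183--208.

\bibitem{BH} N. Brunel and V. Hakim, \emph{Fast global oscillations in networks of
integrate-and-fire neurons with low firing rates}, Neural Comput. 11 (1999),
1621--1671.

\bibitem{BK} D.~M. Burns and S.~G. Krantz, \emph{Rigidity of holomorphic mappings and a
new Schwarz lemma at the boundary}, J. Amer. Math. Soc. 7 (1994), 661--676.

\bibitem{CCR} M.~J. C\'aceres, J.~A. Ca\~nizo and A. Ramos-Lora, \emph{On the asymptotic
behavior of the NNLIF neuron model for general connectivity strength},
arXiv:2401.13534.

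\bibitem{CCP} M.~J. C\'aceres, J.~A. Carrillo and B. Perthame, \emph{Analysis of
nonlinear noisy integrate \& fire neuron models: blow-up and steady states}, J. Math.
Neurosci. 1 (2011), 7.

\bibitem{CP} M.~J. C\'aceres and B. Perthame, \emph{Beyond blow-up in excitatory
integrate and fire neuronal networks: refractory period and spontaneous activity},
J. Theoret. Biol. 350 (2014), 81--89.

\bibitem{CRSS} M.~J. C\'aceres, P. Roux, D. Salort and R. Schneider,
\emph{Global-in-time solutions and qualitative properties for the NNLIF neuron model
with synaptic delay}, Comm. Partial Differential Equations 44 (2019), 1358--1386.

\bibitem{CS17} M.~J. C\'aceres and R. Schneider, \emph{Blow-up, steady states and long
time behaviour of excitatory-inhibitory nonlinear neuron models}, Kinet. Relat. Models
10 (2017), 587--612.

\bibitem{CS} M.~J. C\'aceres and R. Schneider, \emph{Towards a realistic NNLIF model:
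Analysis and numerical solver for excitatory-inhibitory networks with delay and
refractory periods}, arXiv:1705.02205.

\bibitem{CPSS} J.~A. Carrillo, B. Perthame, D. Salort and D. Smets, \emph{Qualitative
properties of solutions for the noisy integrate and fire model in computational
neuroscience}, Nonlinearity 28 (2015), 3365--3388.

\bibitem{CR} J.~A. Carrillo and P. Roux, \emph{Nonlinear partial differential equations
in neuroscience: from modelling to mathematical theory}, arXiv:2501.06015.

\bibitem{RFI} \emph{Convergence to equilibrium in the nonlinear noisy leaky
integrate-and-fire model: relaxed flux integrals}, preprint, arXiv:2612.25111.

\bibitem{Cormier} Q. Cormier, \emph{A mean-field model of integrate-and-fire neurons:
non-linear stability of the stationary solutions}, Math. Neurosci. Appl. 4 (2024).

\bibitem{FVM} L. Falorsi, G.~V. Vinci and M. Mattia, \emph{Spectral theory for
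population density dynamics of spiking neurons with refractoriness}, arXiv:2607.20699.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and
Functional Equations}, Cambridge University Press, 1990.

\bibitem{HM} D. Hansel and G. Mato, \emph{Existence and stability of persistent states
in large neuronal networks}, Phys. Rev. Lett. 86 (2001), 4175--4178.

\bibitem{LB} E. Ledoux and N. Brunel, \emph{Dynamics of networks of excitatory and
inhibitory neurons in response to time-dependent inputs}, Front. Comput. Neurosci. 5
(2011), 25.

\bibitem{LS} B. Lindner and L. Schimansky-Geier, \emph{Transmission of noise coded
versus additive signals through a neuronal ensemble}, Phys. Rev. Lett. 86 (2001),
2934--2937.

\bibitem{Mat} D. Matignon, \emph{Stability results for fractional differential
equations with applications to control processing}, in Computational Engineering in
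Systems Applications, Lille, 1996, 963--968.

\bibitem{DLMF} F.~W.~J. Olver et al., eds., \emph{NIST Handbook of Mathematical
Functions}, Cambridge University Press, 2010.

\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, \emph{Chaos in neuronal networks with
balanced excitatory and inhibitory activity}, Science 274 (1996), 1724--1726.

\bibitem{Wang} X.-J. Wang, \emph{Synaptic basis of cortical persistent activity: the
importance of NMDA receptors to working memory}, J. Neurosci. 19 (1999), 9587--9603.

\end{thebibliography}
\end{document}
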